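\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\T}{\mathbf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\err}{err}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Approximation of Scaled Relative Graphs]{Sharp Bounds for Approximating Scaled Relative Graphs of Linear Operators from Finitely Many Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nauta and Pates showed that the closure of the Scaled Relative Graph (SRG) of a closed linear operator is an intersection of infinitely many annuli, each given by a maximum and a minimum gain. We determine how many annuli are needed when gains are evaluated exactly and error is measured in the chordal metric. For every linear operator on a complex Hilbert space, closed or not, a fixed set of $n\ge3$ centres gives error at most $2\tan(\pi/n)$. No deterministic choice of $n$ centres, even an adaptive one, guarantees less than $2\sin(\pi/(n+3))$. We also give an adaptive algorithm whose cost is controlled by the distances from real points to the SRG. For matrices and square state-space models we find the exact order of the least number of annuli that gives error $\eps$. For a matrix whose real eigenvalues are semisimple, this number is bounded or of order $\eps^{-1/2}$. If the largest Jordan block with a real eigenvalue has size $\nu\ge2$, the order is $\eps^{-1/2}\log(1/\eps)$ for $\nu=2$ and $\eps^{-1+1/\nu}$ for $\nu\ge3$.
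\end{abstract}

\maketitle

\section{Introduction}

The Scaled Relative Graph (SRG) records the gain and phase of an operator as a subset of the extended complex plane. Ryu, Hannah, and Yin~\cite{RHY} introduced it to study fixed-point iterations, and Chaffey, Forni, and Sepulchre~\cite{CFS} brought it into feedback analysis. There stability is deduced from the separation of two SRGs, which are taken either over square-integrable signals (soft SRGs) or over their truncations (hard SRGs)~\cite{CKS}.

Such tests require the SRG to be computed. Pates~\cite{Pates} showed that the Beltrami--Klein mapping turns the SRG of a bounded linear operator into a numerical range, and hence into a convex set. The same convexity appears in work on the Davis--Wielandt shell and the conformal range~\cite{Davis,Lakos}. Enclosures by discs were obtained from dissipativity in~\cite{GHE}. Our starting point is the theorem of Nauta and Pates~\cite[Theorem~2]{NP}: for closed linear operators with increasing graphs, the limit of the SRGs is an intersection of annuli, one for each real centre, whose radii are limits of gains. A corresponding formula for hard SRGs of square rational systems is given in~\cite{KBTD}. Later work treats discrete-time systems and data~\cite{NP2}, and containment in conic regions~\cite{BKAD}.

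These exact formulas use a continuum of annuli, whereas a computation uses finitely many. It is reported in~\cite{NP} that centres equally spaced on the Beltrami--Klein circle work well in practice, and visible artefacts of a finite grid are noted in~\cite{KBTD}. We know of no earlier error bound for this construction. It is classical that $n$ well-chosen supporting lines approximate a planar convex body with error $O(n^{-2})$~\cite{MV,BHR,Rote}, and supporting lines are the standard way to draw a numerical range~\cite{Johnson}. That rate does not transfer to the SRG. The inverse Beltrami--Klein mapping is only H\"older continuous at the unit circle, and this circle corresponds to the real axis, where gain margins are read off.

In this paper we give a finite form of the annulus theorem, assuming exact gains and using the chordal metric. The main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, shows that the best error that a deterministic method can guarantee with $n$ annuli is $2\pi/n+O(n^{-2})$, and that the grid suggested in~\cite{NP} achieves this. It implies \cite[Theorem~2]{NP} without closedness or monotonicity. Section~\ref{sec:adaptive} concerns individual operators. Theorem~\ref{thm:adaptive} bounds the cost of an adaptive algorithm in terms of the distances from real points to the SRG, and Theorem~\ref{thm:profile} shows that the bound has the best order obtainable from the size of these distances. Theorem~\ref{thm:rates} finds the exact order of the required number of annuli whenever the closed SRG is semialgebraic. This covers matrices, and soft and hard SRGs of square state-space models. Examples are given in Section~\ref{sec:examples}.

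\section{Preliminaries}

\subsection{Basic notation}
We identify $\hat\C=\C\cup\{\infty\}$ with the unit sphere through
\[
P(z)=\frac{(1-|z|^2,\,2\Re z,\,2\Im z)}{1+|z|^2},\qquad P(\infty)=(-1,0,0).
\]
The extended real axis is the equator, and its point of longitude $\phi$ is $x_\phi=\tan(\phi/2)$. Spherical distance is denoted by $d$, and chordal distance by
\[
\chi(z,w)=2\sin\frac{d(z,w)}2=\frac{2|z-w|}{q(z)q(w)},\qquad q(z)=\sqrt{1+|z|^2}.
\]
As in~\cite{NP}, $\lim_k S_k$ is the set of all $z$ with $\chi(z,S_k)\to0$. We write $\D$ for the closed unit disc in $\R^2$, and put $e_\phi=(\cos\phi,\sin\phi)$. Integrals in $\phi$ are over one period. The letter $C$ denotes absolute constants, while the constants in $\asymp$ may depend on the operator.

\subsection{Scaled Relative Graphs}
An \emph{operator} is a linear map $\T$ from a non-zero subspace of a complex Hilbert space into that space. It need not be bounded, closed or densely defined. The set $\SRG(\T)$ consists of all $z\in\C$ such that
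\[
|z|=\frac{\|\T u\|}{\|u\|},\qquad \Re z=\frac{\Re\langle\T u,u\rangle}{\|u\|^2}
\]
for some non-zero $u$ in the domain. Its closure in $\hat\C$ is denoted by $S_\T$.

For a non-empty compact $S\subseteq\hat\C$ and $\alpha\in\R$, let
\[
\Ann(S,\alpha)=\Big\{z\in\hat\C:\min_{w\in S}|w-\alpha|\le|z-\alpha|\le\max_{w\in S}|w-\alpha|\Big\},
\]
where $|\infty-\alpha|=\infty$. When $S=S_\T$, the radii are the minimum and maximum gains
\[
\underline\sigma(\T-\alpha)=\inf_{u\ne0}\frac{\|\T u-\alpha u\|}{\|u\|},\qquad
\bar\sigma(\T-\alpha)=\sup_{u\ne0}\frac{\|\T u-\alpha u\|}{\|u\|}.
\]
A \emph{query} at $\alpha$ returns both numbers exactly. A finite set $A\subset\R$ of queries gives the enclosure and the error
\[
\Ann(S,A)=\bigcap_{\alpha\in A}\Ann(S,\alpha)\supseteq S,\qquad
\err(S,A)=\max_{z\in\Ann(S,A)}\chi(z,S).
\]
We write $N_\T(\eps)$ for the least size of a set $A$ with $\err(S_\T,A)\le\eps$.

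\subsection{Beltrami--Klein mapping}
Let $\kappa(z)\in\D$ consist of the first two coordinates of $P(z)$. Up to sign, this is the Beltrami--Klein mapping of~\cite{NP}. It identifies $z$ with $\bar z$, and maps the closed upper hemisphere homeomorphically onto $\D$. A \emph{cap} with centre $\phi$ and radius $r\in[0,\pi]$ is a set
\[
\{z:d(z,x_\phi)<r\}=\{z:\kappa(z)\cdot e_\phi>\cos r\}.
\]
The complement of an annulus consists of two caps, possibly empty. Conversely, a cap of radius in $(0,\pi)$ whose boundary avoids $\infty$ is the inside or the outside of a circle with real centre.

We call $S$ \emph{admissible} if $S=\kappa^{-1}(K)$ for a non-empty compact convex $K\subseteq\D$. For such a set we define
\[
h(\phi)=\max_{k\in K}k\cdot e_\phi,\qquad
\rho(\phi)=\chi(x_\phi,S)=\sqrt{2-2h(\phi)}.
\]
The function $\rho$ is $1$-Lipschitz. When $S=S_\T$ we also write $K_\T$ and $\rho_\T$. Since $K$ is connected and $|w-\alpha|\in[0,\infty]$ is a continuous function of $\kappa(w)$,
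\begin{equation}\label{eq:ivt}
z\in\Ann(S,\alpha)\iff |z-\alpha|=|w-\alpha|\text{ for some }w\in S.
\end{equation}

The following lemma is essentially known~\cite{Davis,Pates,NP}. We recall the argument to show that closedness plays no part in it.

\begin{lemma}\label{lem:convex}
The set $S_\T$ is admissible for every operator $\T$. If $\T$ is diagonal with entries $\lambda_j$, then $K_\T$ is the closed convex hull of the points $\kappa(\lambda_j)$. Hence every admissible set other than $\{\infty\}$ equals $S_\T$ for a diagonal operator $\T$.
\end{lemma}

\begin{proof}
The set $\kappa(\SRG(\T))$ is the range of the pair of Hermitian forms $(\|u\|^2-\|y\|^2,\,2\Re\langle y,u\rangle)$ on the unit sphere of the graph of $\T$. It is convex by the Toeplitz--Hausdorff theorem, applied to subspaces of dimension at most two. For a diagonal operator, the point generated by $u$ is the average of the $\kappa(\lambda_j)$ with weights proportional to $(1+|\lambda_j|^2)|u_j|^2$. For the last claim, take finite entries that are dense in the given set.
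\end{proof}

The next lemma shows that the distance to an admissible set is always realised by a single cap.

\begin{lemma}\label{lem:cap}
If $S$ is admissible and $z\notin S$, then $d(x_\phi,S)=d(x_\phi,z)+d(z,S)$ for some $\phi$.
\end{lemma}

\begin{proof}
If $K$ misses the open disc, then $S$ is one point of the equator, and we let $x_\phi$ be its antipode. Otherwise, maximise $P(z)\cdot X$ over the intersection of the closed unit ball with $K\times\R$. By moving $X$ vertically we may take the maximiser on the sphere. It then equals $P(w)$, where $w$ is a nearest point of $S$ to $z$.

The cylinder $K\times\R$ meets the interior of the ball, so the normal cone of the intersection is the sum of the two normal cones~\cite[Corollary~23.8.1]{Rock}. Since $z\ne w$, this gives
\[
P(z)=\lambda P(w)+\mu P(x_\phi),\qquad \lambda\ge0,\quad\mu>0,\quad\kappa(w)\cdot e_\phi=h(\phi).
\]
Thus $z$ lies on a shortest arc from $x_\phi$ to $w$, and $w$ is a nearest point of $S$ to $x_\phi$.
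\end{proof}

We will also use the parabolic coordinates $\Pi(z)=(|z|^2,-2\Re z)$, in which
\begin{equation}\label{eq:pi}
|z-\alpha|^2=\Pi(z)\cdot(1,\alpha)+\alpha^2.
\end{equation}
If $\kappa(z)=(k_1,k_2)$, then $\Pi(z)=(1-k_1,-2k_2)/(1+k_1)$. This map is projective, so $\Pi(S\cap\C)$ is closed and convex for every admissible $S$.

\section{Finite gain-based characterisation of the SRG}\label{sec:main}

We now state the main result. An \emph{$n$-query strategy} is a deterministic rule that makes $n$ queries, each of which may depend on the answers to the earlier ones.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $S=S_\T$ for an arbitrary operator $\T$, or more generally let $S$ be admissible. If a finite set $A\subset\R$ divides the equator into arcs of length at most $\gamma<\pi$, then
\[
\err(S,A)\le2\tan(\gamma/2).
\]
In particular, for $n\ge3$ the grid $A_n=\{\tan\frac{(2j-n-1)\pi}{2n}:1\le j\le n\}$ satisfies
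\[
\err(S,A_n)\le2\tan\frac\pi n.
\]
\item[(ii)] For every $n\ge1$ and every $n$-query strategy, there is a complex diagonal matrix $\T$ of size at most $2n$ on which the queried set $A$ satisfies
\[
\err(S_\T,A)\ge2\sin\frac{\pi}{n+3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $z\in\Ann(S,A)\setminus S$. By~\eqref{eq:ivt}, $z\neq\infty$. Take $\phi$ from Lemma~\ref{lem:cap} and put $r_0=d(x_\phi,z)$. Choose $r$ with $r_0<r<d(x_\phi,S)$ such that $a=x_{\phi-r}$ and $b=x_{\phi+r}$ are finite. For each $t$, the function
\[
\ell_t(w)=(1+|w|^2)(\cos t-\kappa(w)\cdot e_\phi)
=\Pi(w)\cdot(\cos t+\cos\phi,\,\sin\phi)+\cos t-\cos\phi
\]
is affine in $\Pi(w)$. The function $\ell_r$ is negative at $z$ and positive on $S\cap\C$. Its zero set in the convex set $\Pi(\C)$ is the chord $[\Pi(a),\Pi(b)]$.

Let $\alpha\in A$. By~\eqref{eq:ivt} and~\eqref{eq:pi}, the line through $\Pi(z)$ perpendicular to $(1,\alpha)$ meets $\Pi(S\cap\C)$, and so it meets the chord. The vector $(1,x_\theta)$ has argument $\theta/2$, so neighbouring lines of this family make angles of at most $\gamma/2$. The lines through $\Pi(z)$ that miss the chord fill an angle $\omega$, equal to the exterior angle at $\Pi(z)$ of the triangle $\Pi(a)\Pi(z)\Pi(b)$. Hence
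\begin{equation}\label{eq:omega}
\omega\le\gamma/2<\pi/2.
\end{equation}

We next bound $\omega$ from below. Put
\[
c_a=\Big|\cos\frac{\phi-r}2\Big|,\quad c_b=\Big|\cos\frac{\phi+r}2\Big|,\quad
\Delta=\cos r_0-\cos r,\quad g=|\cos r_0+e^{i\phi}|.
\]
Then $\ell_{r_0}(z)=0$, $\ell_{r_0}(a)=\Delta/c_a^2$ and $\ell_{r_0}(b)=\Delta/c_b^2$. So $g>0$, and the line $\ell_{r_0}=0$ passes through $\Pi(z)$. The points $\Pi(a)$ and $\Pi(b)$ lie on the same side of it, at distances $p_a=\Delta/(gc_a^2)$ and $p_b=\Delta/(gc_b^2)$. The segments joining them to $\Pi(z)$ make angles $\beta_a,\beta_b>0$ with opposite rays of this line, and $\beta_a+\beta_b=\omega$. Let $L$ be the length of the chord. Projecting onto the line and using the Cauchy--Schwarz inequality gives
\[
L\ge p_a\cot\beta_a+p_b\cot\beta_b
\ge\frac{(\sqrt{p_a}+\sqrt{p_b})^2}{\tan\beta_a+\tan\beta_b}
\ge\frac{\Delta}{g\tan\omega}\Big(\frac1{c_a}+\frac1{c_b}\Big)^2.
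\]
On the other hand,
\[
L=|a-b|\,\big|(a,1)+(b,1)\big|\le\frac{\sin r}{c_ac_b}\Big(\frac1{c_a}+\frac1{c_b}\Big).
\]
Therefore
\begin{equation}\label{eq:tan}
\tan\omega\ge\frac{\Delta\,(c_a+c_b)}{g\sin r}.
\end{equation}
Now $g=2\,|\cos^2\frac{r_0}2\cos\frac\phi2+i\sin^2\frac{r_0}2\sin\frac\phi2|$. Moreover $c_a+c_b$ is at least as large as each of $2|\cos\frac\phi2|\cos\frac r2$ and $2|\sin\frac\phi2|\sin\frac r2$. It follows that
\[
\frac g{c_a+c_b}\le\frac{\cos(r_0/2)}{\cos(r/2)}+\frac{\sin(r_0/2)}{\sin(r/2)}
=\frac{2\sin\frac{r+r_0}2}{\sin r}.
\]
Since $\Delta=2\sin\frac{r+r_0}2\sin\frac{r-r_0}2$, inequalities~\eqref{eq:omega} and~\eqref{eq:tan} give $\sin\frac{r-r_0}2\le\tan\frac\gamma2$. As $r$ increases to $d(x_\phi,S)$, the difference $r-r_0$ tends to $d(z,S)$. Hence $\chi(z,S)\le2\tan(\gamma/2)$. For $A_n$ all arcs have length $2\pi/n$.

(ii) Put $r=\pi/(n+3)\le\pi/4$. Run the strategy on an operator $\T_0$ with $K_{\T_0}=(\cos r)\D$, and let $A$ be the queried set. Every point of the equator has spherical distance $r$ from $S_{\T_0}$, so both caps removed by a query have radius $r$. One of the two contains $\infty$. Hence at most $n$ of the removed caps have their centre in $[-\pi+r,\pi-r]$. List these centres, together with the two endpoints, as
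\[
-\pi+r=\phi_0<\dots<\phi_m=\pi-r,\qquad m\le n+1.
\]
For $1\le j\le m$ let $g_j=\phi_j-\phi_{j-1}$ and $t_j=\min\{g_j/2,r\}$, and let $t_0=t_{m+1}=0$. We claim that
\begin{equation}\label{eq:gap}
g_j+t_{j-1}+t_{j+1}\ge4r\quad\text{for some }1\le j\le m.
\end{equation}
Suppose not, and put $s_j=r-t_j\ge0$. Then for $1\le j\le m$,
\[
g_j+2s_j=\max\{g_j,2r\}\le2r+s_{j-1}+s_{j+1},
\]
with strict inequality when $g_j\ge2r$. This case occurs, because $\sum g_j=2r(n+2)$. Summing gives $2r(n+2)<2rm+s_0+s_{m+1}\le2r(n+2)$, a contradiction.

Fix $j$ as in~\eqref{eq:gap}, and let $\psi$ be the midpoint of $J=(\phi_{j-1}-t_{j-1},\,\phi_j+t_{j+1})$. Then $J\supseteq(\psi-2r,\psi+2r)$ and $\phi_{j-1}+r\le\psi\le\phi_j-r$. In particular, $x_\psi$ lies in no removed cap. The interval $J$ contains no centres except possibly $\phi_{j-1}$ and $\phi_j$.

To each removed cap, with centre $\theta$, assign a longitude $\theta^*$. If $\theta=\phi_{j-1}$ take the left endpoint of $J$, if $\theta=\phi_j$ take the right endpoint, and otherwise take $\theta^*=\theta$. In every case $\theta^*\notin J$, $|\theta^*-\theta|\le r$, and $\theta$ is a nearest centre to $\theta^*$. Choose $w_\theta$ with
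\[
\kappa(w_\theta)=\frac{\cos r}{\cos(\theta^*-\theta)}\,e_{\theta^*}.
\]
This point lies on the boundary of its own cap, so it is finite, and it lies in no removed cap. Also $\kappa(w_\theta)\cdot e_\psi\le\cos2r$, because $\theta^*\notin J$ and $\cos 2r\ge0$.

Let $\T$ be the diagonal matrix with entries $w_\theta$. Each queried annulus contains all the entries, and each of its two boundary circles contains one. So $\T$ and $\T_0$ have the same gains at every $\alpha\in A$, and the strategy queries the same set for both. Now $x_\psi\in\Ann(S_\T,A)$, while Lemma~\ref{lem:convex} gives $\chi(x_\psi,S_\T)\ge2\sin r$.
\end{proof}

\begin{remark}
Adding the entry $x_\psi$ to $\T$ changes none of the answers. The lower bound therefore applies to any enclosure that is valid for all operators consistent with the answers, whether or not it is built from annuli.
\end{remark}

We now recover \cite[Theorem~2]{NP} with both of its hypotheses removed.

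\begin{corollary}\label{cor:limit}
For every sequence of operators $\T_k$,
\[
\lim_{k\to\infty}\SRG(\T_k)=\bigcap_{\alpha\in\R}\lim_{k\to\infty}\Ann(S_{\T_k},\alpha).
\]
In particular, $S_\T=\bigcap_{\alpha\in\R}\Ann(S_\T,\alpha)$ for every operator $\T$.
\end{corollary}

\begin{proof}
The left side is clearly contained in the right. If $z$ is not in the left side, then $\chi(z,S_{\T_k})$ is bounded away from zero along a subsequence. By Blaschke's selection theorem we may assume that, along it, $K_{\T_k}$ converges in the Hausdorff metric to a compact convex set $K$. Then $z\notin S=\kappa^{-1}(K)$, and Theorem~\ref{thm:main}(i) gives an $\alpha$ with $z\notin\Ann(S,\alpha)$. Along the subsequence, the radii of $\Ann(S_{\T_k},\alpha)$ converge in $[0,\infty]$ to those of $\Ann(S,\alpha)$. So $z$ is not in the right side.
\end{proof}

\section{Adaptive computation of SRGs}\label{sec:adaptive}

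By Theorem~\ref{thm:main}, adaptivity gains nothing asymptotically in the worst case. For a given operator it can gain a great deal. The relevant quantity is
\[
\Phi_\T(\eps)=\frac1{\sqrt\eps}\int\frac{d\phi}{\sqrt{\eps+\rho_\T(\phi)}}.
\]
It never exceeds $2\pi/\eps$, and it is $O(\eps^{-1/2})$ when $\rho_\T^{-1/2}$ is integrable.

\subsection{Approximation away from the real axis}
Give the upper half-plane the hyperbolic metric $|dz|/\Im z$. The next lemma adapts the classical square-root bound for convex functions~\cite{BHR,Rote}. Some extra care is needed because the support function involved may be infinite or arbitrarily steep.

\begin{lemma}\label{lem:local}
Let $\Im w>0$ and $0<\delta\le1$. There is a procedure which, for any operator $\T$, queries a set $A$ of at most $C\delta^{-1/2}$ points with the following property. Every $z\in\Ann(S_\T,A)$ within hyperbolic distance $5$ of $w$ is within hyperbolic distance $\delta$ of $S_\T$.
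\end{lemma}

\begin{proof}
Replacing $\T$ by $(\T-\Re w)/\Im w$ preserves hyperbolic distances and maps queries to queries, so assume $w=i$. Fix an absolute constant $M$ with $|\Pi(z)|\le M-1$ on the ball in question. Let $\eta=c_0\delta$, where $c_0\le1/4$ is an absolute constant chosen below. Let $H$ be the support function of $\Gamma=\Pi(S_\T\cap\C)$. By~\eqref{eq:pi}, a query at $\alpha$ gives
\[
H(1,\alpha)=\bar\sigma(\T-\alpha)^2-\alpha^2,\qquad
H(-1,-\alpha)=\alpha^2-\underline\sigma(\T-\alpha)^2.
\]

Consider the six segments $v(t)=\pm(1,t)$ with $t\in[-1,1]$, and $v(t)=\pm(t,1)$ with $t\in[\eta,1]$ or $t\in[-1,-\eta]$. They cover all directions except two sectors of angle at most $2\eta$. On each segment the convex function $f(t)=H(v(t))$ is either finite throughout or identically $+\infty$. Sample it at both endpoints, and in the finite case continue as follows.

First divide the parameter interval into $\lceil\eta^{-1/2}\rceil$ equal intervals $I$, and sample $f$ at their endpoints. Let $s_-(I)$ and $s_+(I)$ be the secant slopes of $f$ on the left and right neighbours of $I$. Use $-\infty$ and $+\infty$, respectively, when a neighbour is missing. All secant slopes within $I$ lie between $s_-(I)$ and $s_+(I)$. Write $[s]$ for the nearest point of $[-M,M]$ to $s$, and put $\Delta_I=[s_+(I)]-[s_-(I)]$. Telescoping gives $\sum_I\Delta_I\le4M$.

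Next divide each $I$ into $1+\lfloor|I|\Delta_I/\eta\rfloor$ equal parts $I'$, and sample at their endpoints. Then $|I'|\Delta_I\le\eta$. Since $|I|\le2\sqrt\eta$, at most $C\eta^{-1/2}$ queries have been made.

Let $z$ be as in the statement, with $z\notin S_\T$. The set $U=\{v:\Pi(z)\cdot v>H(v)\}$ is a non-empty convex cone. It contains neither $0$, nor a sampled direction, nor a direction where $H$ is infinite. So it lies in one open sector between consecutive sampled directions. There are two cases.

Suppose that the sector has angle at most $2\eta$. We have $z\notin\Ann(S_\T,\alpha)$ exactly when one of $\pm(1,\alpha)$ lies in $U$. All such $\alpha$ therefore lie in an open arc of the equator with finite endpoints and length at most $4\eta$. Apply Theorem~\ref{thm:main}(i), with $\gamma=4\eta$, to a grid that avoids this arc. This gives $\chi(z,S_\T)\le2\tan2\eta$.

Otherwise the sector is spanned by a part $I'\subseteq I$ with $|I'|>\eta$, so that $\Delta_I<1$. The affine function $\Pi(z)\cdot v(t)$ has a slope $m$ with $|m|\le M-1$. It is at most $f$ at the endpoints of $I'$ and exceeds $f$ somewhere inside, so $s_-(I)<m<s_+(I)$. Together with $\Delta_I<1$, this forces $s_\pm(I)\in(-M,M)$. Hence, on $I'$,
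\[
\Pi(z)\cdot v(t)-f(t)\le(m-s_-(I))|I'|\le\Delta_I|I'|\le\eta.
\]
Since $|v(t)|\ge1$, the distance from $\Pi(z)$ to $\Gamma$ is $\sup_{|v|=1}(\Pi(z)\cdot v-H(v))\le\eta$.

The point $z$ lies in a fixed compact subset of the open upper half-plane, and $\Pi$ maps this half-plane diffeomorphically onto an open set. In both cases, the hyperbolic distance from $z$ to $S_\T$ is therefore at most $\delta$ once $c_0$ is small enough.
\end{proof}

\subsection{The adaptive algorithm}
We combine these local approximations through a Whitney decomposition of the hemisphere. A \emph{dyadic arc} is one of the four closed arcs between $0,1,\infty,-1$, or an arc obtained from them by repeated bisection. For a dyadic arc $I$ of length $|I|$, let $x_I\in\R$ be its midpoint, and let $4I$ be the concentric arc of four times the length. Let $Q_I$ be the set of points with longitude in $I$ and latitude in $[0,|I|]$, and let $W_I\subset Q_I$ be the part with latitude at least $|I|/2$. Put
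\[
\alpha_I=\begin{cases}0&\text{if }\chi(x_I,\infty)\le8|I|,\\ x_I&\text{otherwise.}\end{cases}
\]
The algorithm can use a subset $E$ of the equator that is known in advance to lie in $S_\T$. The choice $E=\emptyset$ is always allowed.

\begin{algorithm}\label{alg}
Given $\eps$ and $E$, call $\mathrm{Refine}$ on the four initial arcs, and output the set $A$ of all queried points. The procedure $\mathrm{Refine}(I)$ is as follows.
\begin{enumerate}
\item If $4I\subseteq E$, return.
\item Query $\alpha_I$. If $\Ann(S_\T,\alpha_I)\cap Q_I=\emptyset$, or if $20|I|\le\eps$, return.
\item Apply Lemma~\ref{lem:local} at a point of $W_I$, with $\delta=\eps/(20|I|)$.
\item Call $\mathrm{Refine}$ on both halves of $I$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Let $\T$ be any operator, let $0<\eps\le1$, and let $E\subseteq S_\T$ be a union of $p\ge0$ closed arcs or points of the equator. Algorithm~\ref{alg} returns a set $A$ with $\err(S_\T,A)\le\eps$ after at most
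\[
\frac C{\sqrt\eps}\Big(p+\int_{x_\phi\notin E}\frac{d\phi}{\sqrt{\eps+\rho_\T(\phi)}}\Big)
\]
queries. In particular, with no prior information it makes at most $C\,\Phi_\T(\eps)$ queries.
\end{theorem}

\begin{proof}
The spherical diameter of $Q_I$ is at most $2|I|$. We first show that
\begin{equation}\label{eq:box}
\Ann(S_\T,\alpha_I)\cap Q_I\ne\emptyset\implies\chi(\zeta,S_\T)\le20|I|\text{ for all }\zeta\in Q_I.
\end{equation}
Take $z$ in the intersection. By~\eqref{eq:ivt} there is a $w\in S_\T$ with $|w-\alpha_I|=|z-\alpha_I|$. If $\chi(x_I,\infty)\le8|I|$, then $|w|=|z|$, so $w$ and all of $Q_I$ lie within $10|I|$ of $\infty$. Otherwise $z$ is finite and $|I|q(x_I)<1/4$. Then $\chi(z,x_I)\le2|I|$ gives $|z-x_I|\le q(z)/4$. Thus $|w-z|\le q(z)/2$ and $q(w)\ge q(z)/2$, so that $\chi(w,x_I)\le2\chi(z,x_I)\le4|I|$. This proves~\eqref{eq:box}.

Call $I$ \emph{active} if it reaches step~3. By symmetry it suffices to bound the error at points $z\in\Ann(S_\T,A)$ of the closed upper hemisphere. Such a point lies either in $Q_I$ for an arc at which the procedure returned in step~1 or~2, or in $W_I$ for an active arc. After a return in step~1, convexity of $K_\T$ shows that $S_\T$ contains the closed cap of radius $2|I|$ about $x_I$, and hence contains $z$. After a return in step~2, \eqref{eq:box} gives $\chi(z,S_\T)\le\eps$.

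Now let $z\in W_I$ with $I$ active. The hyperbolic line element is the spherical one divided by $\sin\vartheta$, where $\vartheta$ is the latitude. So $W_I$ has hyperbolic diameter at most $2|I|/\sin(|I|/2)<5$. By Lemma~\ref{lem:local}, a path of hyperbolic length at most $\delta<1$ joins $z$ to $S_\T$. The function $\log\sin\vartheta$ is $1$-Lipschitz in the hyperbolic metric, so $\sin\vartheta\le3|I|$ along this path. Its spherical length is therefore at most $3|I|\delta<\eps$.

It remains to count the queries. Each active arc accounts for one use of Lemma~\ref{lem:local} and at most two further queries in step~2. The total is at most
\[
4+C\eps^{-1/2}\sum_{I\text{ active}}|I|^{1/2}.
\]
If an active arc $I$ meets $E$, then $4I$ contains an endpoint of one of the $p$ arcs. There are at most $10p$ such $I$ of each length, so they contribute at most $Cp$ to the sum. By step~2 and~\eqref{eq:box}, an active arc containing $x_\phi$ has $|I|\ge(\eps+\rho_\T(\phi))/40$. Summing a geometric series, we find that the active arcs disjoint from $E$ contribute at most
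\[
\int_{x_\phi\notin E}\ \sum_{\substack{I\text{ active}\\ x_\phi\in I}}|I|^{-1/2}\,d\phi
\le C\int_{x_\phi\notin E}\frac{d\phi}{\sqrt{\eps+\rho_\T(\phi)}}.
\]
The four initial queries are absorbed, since either $p\ge1$ or the last integral is at least $2\pi/\sqrt3$.
\end{proof}

\subsection{Lower bounds}
The following bounds concern $N_\T$, so they hold even if the centres are chosen with full knowledge of the operator. As in classical polygonal approximation~\cite{MV}, curvature forces supporting lines to be close together. Here the allowed spacing also depends on $\rho$.

\begin{lemma}\label{lem:lower}
Let $\T$ be an operator, let $0<c\le1/2$, and let $J$ be a measurable set of longitudes. Suppose that for each $\phi\in J$ there is a $k\in K_\T$ with $k\cdot e_\phi=h(\phi)$ such that
\begin{equation}\label{eq:curved}
1-|k|^2\ge c\rho(\phi)^2,\qquad
h(\phi+t)-k\cdot e_{\phi+t}\ge ct^2\quad\text{for }|t|\le c\rho(\phi).
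\end{equation}
Then, for every $\eps>0$,
\[
N_\T(\eps)\ge\frac18\sqrt{\frac c\eps}\int_{J\cap\{\rho\ge\eps/c^3\}}\frac{d\phi}{\sqrt{\rho(\phi)}}.
\]
\end{lemma}

\begin{proof}
Let $\err(S_\T,A)\le\eps$, and define $\tau(\phi)=\sqrt{\eps\rho(\phi)/c}$. Fix $\phi$ in the domain of integration, and abbreviate $\rho=\rho(\phi)$, $\tau=\tau(\phi)$ and $s=\eps\rho=c\tau^2$. Then $\tau\le c\rho\le1$ and $2s+s^2\le3c^3\rho^2\le c\rho^2$. Hence $k+se_\phi\in\D$, and this point equals $\kappa(z)$ for some $z$. Since
\[
\chi(z,x_\phi)^2=\rho^2-2\eps\rho<(\rho-\eps)^2,
\]
we have $\chi(z,S_\T)>\eps$. So $z$ lies in one of the at most $2|A|$ removed caps. That cap is disjoint from $S_\T$, so its centre $\psi$ satisfies
\[
0\le h(\psi)-k\cdot e_\psi<s\cos(\psi-\phi).
\]
In particular we may take $|\psi-\phi|<\pi/2$. Consider the convex function
\[
F(y)=\max_{l\in K_\T}(l-k)\cdot(e_\phi+ye_{\phi+\pi/2}).
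\]
It satisfies $F(0)=0$ and $F(\tan(\psi-\phi))<s$, while $F(\pm\tan\tau)\ge s$ by~\eqref{eq:curved}. Therefore $|\psi-\phi|<\tau$.

Since $\tau(\phi)\le\rho(\phi)/2$ and $\rho$ is $1$-Lipschitz, the ratio $\tau(\phi)/\tau(\psi)$ lies in $[1/\sqrt2,\sqrt2]$. The longitudes $\phi$ that lead to a given $\psi$ thus lie in an interval of length $2\sqrt2\,\tau(\psi)$, and contribute at most $4$ to $\int d\phi/\tau(\phi)$. This integral is consequently at most $8|A|$.
\end{proof}

It follows that $\Phi_\T(\eps)$ is, up to a constant, the best bound that can be deduced from the order of magnitude of the function $\eps+\rho_\T$.

\begin{theorem}\label{thm:profile}
For every operator $\T$ and every $0<\eps\le1/2000$, there is a bounded diagonal operator $\tilde\T$ such that
\[
\tfrac12(\eps+\rho_\T)\le\rho_{\tilde\T}\le1000(\eps+\rho_\T)
\qquad\text{and}\qquad N_{\tilde\T}(\eps)\ge\Phi_\T(\eps)/800.
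\]
\end{theorem}

\begin{proof}
Put $r=(1-10^6\eps^2)/2\in[3/8,1/2)$. By Lemma~\ref{lem:convex}, there is a diagonal $\tilde\T$ with $K_{\tilde\T}=\frac12K_\T+r\D$. It is bounded because this set lies in the open disc. The support function is $\tilde h=h/2+r$, so $\rho_{\tilde\T}^2=\rho_\T^2/2+10^6\eps^2$. This gives the first claim, and also $\rho_{\tilde\T}\ge1000\eps$.

A contact point in direction $\phi$ has the form $k=l+re_\phi$, where $l+r\D\subseteq K_{\tilde\T}$ and $|l|\le1-r$. Hence
\[
|k|^2\le(1-r)^2+2r(\tilde h(\phi)-r)+r^2=1-r\rho_{\tilde\T}(\phi)^2.
\]
Also $\tilde h(\phi+t)-k\cdot e_{\phi+t}\ge r(1-\cos t)\ge t^2/10$ for $|t|\le1$. Now apply Lemma~\ref{lem:lower} on the whole circle with $c=1/10$.
\end{proof}

\subsection{Matrices and state-space models}
Suppose now that $K_\T$ is semialgebraic. We use two standard facts (see, e.g.,~\cite{BCR}). Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A continuous semialgebraic function of one variable is analytic outside a finite set, and has a convergent Puiseux expansion on each side of every point.

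It follows that $S_\T$ meets the equator in a finite union $E_\T$ of closed arcs and points. If $\rho(\phi_0)=0$ and $\rho>0$ on one side of $\phi_0$, then on that side
\[
\rho(\phi)=(a+o(1))\,|\phi-\phi_0|^{\mu},\qquad a>0.
\]
Here $\mu\ge1$, because $\rho$ is Lipschitz. The \emph{contact order} $\nu$ is the largest of these finitely many exponents, with $\nu=1$ if there are none. At a finite point $x_{\phi_0}$, the exponent is the order of vanishing of $\alpha\mapsto\underline\sigma(\T-\alpha)$. We call $\T$ \emph{polygonal} if $K_\T$ is the intersection of $\D$ with finitely many closed half-planes.

\begin{theorem}\label{thm:rates}
Let $K_\T$ be semialgebraic. If $\T$ is polygonal, then $\nu=1$ and $N_\T$ is bounded. Otherwise, as $\eps\to0$,
\[
N_\T(\eps)\asymp
\begin{cases}
\eps^{-1/2}&\text{if }\nu<2,\\
\eps^{-1/2}\log(1/\eps)&\text{if }\nu=2,\\
\eps^{-1+1/\nu}&\text{if }\nu>2.
\end{cases}
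\]
In the non-polygonal case Algorithm~\ref{alg} attains this order with $E=E_\T$, and also with $E=\emptyset$ if $E_\T$ is finite.
\end{theorem}

\begin{proof}
The integral $\int_0^1(\eps+x^\nu)^{-1/2}dx$ has order $1$, $\log(1/\eps)$ and $\eps^{1/\nu-1/2}$ in the three cases. The upper bounds and the last assertion therefore follow from Theorem~\ref{thm:adaptive}.

Suppose that $\T$ is polygonal, with constraints $k\cdot e_{\psi_j}\le b_j$ for $1\le j\le m$. We may assume $-1\le b_j<1$. For small $\eta>0$, each cap $\{z:\kappa(z)\cdot e_{\psi_j}>b_j+\eta\}$ misses $S_\T$, and its boundary avoids $\infty$. It is therefore removed by one query. As $\eta\downarrow0$, the compact set outside these $m$ caps decreases to $S_\T$. Hence $N_\T(\eps)\le m$ for all $\eps>0$.

For the lower bounds, note that on an interval where $h$ is analytic we have $h+h''\ge0$, and the contact point is $k=he_\phi+h'e_{\phi+\pi/2}$. Within that interval,
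\begin{equation}\label{eq:ode}
h(\phi+t)-k\cdot e_{\phi+t}=\int_0^t\sin(t-y)\,(h+h'')(\phi+y)\,dy.
\end{equation}

Suppose that $h+h''=0$ wherever $h$ is analytic and $\rho>0$. Then $\{\rho>0\}$ is covered by finitely many closed arcs shorter than $\pi$, on each of which $h$ is a linear function of $e_\phi$. On such an arc, the constraints $k\cdot e_\phi\le h(\phi)$ follow from those at the two endpoints. The constraints with $\rho=0$ hold on all of $\D$. So $\T$ is polygonal.

For a non-polygonal $\T$ there is thus an open interval on which $h$ is analytic, $\rho>0$ and $h+h''>0$. There $(|k|^2)'=2h'(h+h'')$. If $|k|$ were identically $1$, then $h$ would be constant and equal to $1$, which contradicts $\rho>0$. So $|k|<1$ on a compact subinterval $J$ of positive length. By~\eqref{eq:ode}, condition~\eqref{eq:curved} holds on $J$ for small $c$. Lemma~\ref{lem:lower} gives a lower bound of order $\eps^{-1/2}$.

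Finally let $\nu>1$, and let $\phi$ approach a point $\phi_0$ from a side on which this exponent occurs. Termwise differentiation of the Puiseux series gives $\rho'\to0$ and $\rho\rho''\to0$. Since $h=1-\rho^2/2$,
\[
h+h''=1-\frac{\rho^2}2-(\rho')^2-\rho\rho''\to1,\qquad
\frac{1-|k|^2}{\rho^2}=1-\frac{\rho^2}4-(\rho')^2\to1.
\]
Also $\rho=o(|\phi-\phi_0|)$, so $\phi+t$ stays on the same side of $\phi_0$ for $|t|\le\rho$. Hence~\eqref{eq:curved} holds with $c=1/10$ on a one-sided neighbourhood of $\phi_0$. For some positive $c_1,c_2,c_3$ and all small $\eps$, Lemma~\ref{lem:lower} gives
\[
N_\T(\eps)\ge c_1\eps^{-1/2}\int_{c_2\eps^{1/\nu}}^{c_3}x^{-\nu/2}\,dx.
\]
This proves the remaining lower bounds. It also shows that $N_\T$ is unbounded when $\nu>1$, so polygonal operators have $\nu=1$.
\end{proof}

\begin{corollary}\label{cor:systems}
Theorem~\ref{thm:rates} applies in the following cases.
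\begin{enumerate}
\item[(i)] $\T$ is a square complex matrix. Then $E_\T$ is finite, and $\nu$ is the size of the largest Jordan block with a real eigenvalue, or $1$ if there is none.
\item[(ii)] $S_\T$ is the closure of the soft or the hard SRG of a square, proper, real-rational transfer matrix $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The set $K_\T$ is the image of a finite-dimensional sphere under a polynomial map, and $E_\T$ is the set of real eigenvalues. Near such an eigenvalue $\lambda$, with largest block of size $\mu$, the resolvent has a pole of order $\mu$. Hence $\underline\sigma(\T-\alpha)=\|(\T-\alpha)^{-1}\|^{-1}\asymp|\alpha-\lambda|^\mu$.

(ii) The soft SRG is that of the operator defined by $G$ on $\mathcal L_2$, with its maximal domain. By \cite[Theorem~3]{NP}, its gains at $\alpha$ are the essential supremum of $\bar\sigma(G(i\omega)-\alpha I)$ and the essential infimum of $\underline\sigma(G(i\omega)-\alpha I)$.

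The hard SRG is the union of the SRGs of the truncations to $[0,\tau]$. These sets increase with $\tau$, as one sees by delaying the input. The image of their union under $\kappa$ is therefore convex, so the union is the SRG of the algebraic direct sum of the truncations with $\tau=1,2,\dots$. By \cite[Theorem~4]{NP}, its gains are $\sup_{\Re s>0}\bar\sigma(G(s)-\alpha I)$ and $\inf_{\Re s>0}\underline\sigma(G(s)-\alpha I)$.

In both cases Corollary~\ref{cor:limit} describes $K_\T$ by a first-order formula, so it is semialgebraic.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Fixed and adaptive grids}
The SRG of $\T=\operatorname{diag}(-1,1)$ is the unit circle. A point $iy$ lies in $\Ann(S_\T,\alpha)$ exactly when $|y^2-1|\le2|\alpha|$. For even $n$, every $\alpha\in A_n$ has $|\alpha|\ge\tan(\pi/2n)$, so the uniform grid has error of order $1/n$. Algorithm~\ref{alg} reaches error $O(n^{-2})$ with $n$ queries for this matrix, and for every fixed matrix whose real eigenvalues are semisimple. For a $3\times3$ nilpotent Jordan block, the best possible error with $n$ annuli has order $n^{-3/2}$.

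\subsection{A stable third-order system}
Let
\[
G(s)=\frac{s+1}{s^3+s^2+2s+1},\qquad
\frac1{G(i\omega)}=2-\omega^2-\frac1{1+\omega^2}+\frac{i\omega}{1+\omega^2}.
\]
For the soft SRG, the minimum gain at $\alpha$ is the distance from $\alpha$ to the Nyquist curve. The closure of this curve meets the real axis only at $1$, transversally, and at $0$. As $\omega\to\infty$, we have $\Re G(i\omega)\sim-\omega^{-2}$ and $\Im G(i\omega)\sim-\omega^{-5}$. Hence $\nu=5/2$ and $N_\T(\eps)\asymp\eps^{-3/5}$.

\subsection{An operator with Cantor spectrum}
Let $\T$ be self-adjoint with spectrum equal to the middle-third Cantor set, and put $D=\log2/\log3$. The minimum gain at $\alpha$ is the distance from $\alpha$ to the spectrum. Summing over the $2^{j-1}$ gaps of length $3^{-j}$ gives
\[
\Phi_\T(\eps)\asymp\eps^{-1/2}\sum_{j\ge1}2^j\min\{3^{-j/2},3^{-j}\eps^{-1/2}\}\asymp\eps^{-D}.
\]
Conversely, the midpoint of every gap longer than $4\eps$ must be removed. A removed cap meets the equator in an arc free of spectrum, so it contains at most one such midpoint. Thus $N_\T(\eps)\asymp\eps^{-D}$, and Algorithm~\ref{alg} attains this order without prior information.

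\section{Conclusions}
We have shown that $n$ gain queries on a fixed grid enclose the SRG of any linear operator with chordal error at most $2\pi/n+O(n^{-3})$, and that no deterministic strategy improves the leading constant. For individual operators, the cost is governed by how closely the SRG follows the real axis. This gives the exact order of the required number of annuli for matrices and square state-space models. The results count exact gain evaluations. They do not address the cost or the rounding error of each evaluation, and we have not optimised the constant in the adaptive algorithm.

\end{document}
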